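\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Anti-Unwinding Composite Adaptive Attitude Control Revisited: A Short Stability Proof Under Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Shao, Hu, Li, Shi and Yi for composite immersion and invariance (I\&I) adaptive attitude tracking, after a correction to its hypotheses. The theorem asserts attraction to the I\&I manifold, asymptotic tracking without unwinding and, under interval excitation, exponential convergence of the tracking and estimation errors. As stated in arXiv:2108.09901, with constant gains and an unrestricted initial estimate, it is false: for every choice of constant gains, we construct an interval-exciting solution on which all three convergence claims fail. Keeping the original assumptions on the reference and the initial attitude, we prove all three conclusions in each of three settings. The first is the original controller under an explicit inequality, which any given initial data satisfy once the feedback gain is large enough. The second allows all gains and all initial estimates, but makes one filter gain dynamic. The third is the original controller with any gains, along any solution whose regressor mismatch is square integrable; this includes every solution for which the original proof is valid. The proof integrates three scalar differential inequalities, and needs neither a scaled estimation error nor a Lyapunov function for the whole loop.
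\end{abstract}

\begin{IEEEkeywords}
Attitude tracking, anti-unwinding, immersion and invariance, interval excitation, exponential convergence.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{ttitude} tracking of a rigid body is a basic task for spacecraft, aircraft and robots, and a standard test for nonlinear control methods \cite{chaturvedi,wenkd}. Unit quaternions describe attitude without singularities, but assign two antipodal points to each orientation. A feedback that favors one of them can turn the body through almost a full revolution to remove a small error, which is called unwinding \cite{bhat}. Mayhew \textit{et al.} \cite{mayhew} prevent it by hysteretic switching. Costic \textit{et al.} \cite{costic} use a barrier function that keeps the attitude error below $180^{\circ}$.

When the inertia is unknown, the immersion and invariance (I\&I) method of Astolfi and Ortega \cite{astolfi} gives the estimation error dissipative dynamics of its own. It requires the solution of a partial differential equation (PDE), and for attitude dynamics the natural PDE has none. One remedy is to filter the regressor \cite{seo}. Another is to solve a nearby PDE and dominate the resulting regressor mismatch by dynamic scaling \cite{karagiannis,yang}. Wen \textit{et al.} \cite{wen} removed the need for inertia bounds from the second approach, and Xia and Yue \cite{xia} proposed a scaling factor that does not enter the controller. Wang and Kellett \cite{wang} avoid scaling by treating the estimator, the filter and the tracking loop as a small-gain interconnection, assuming a known parameter bound and persistent excitation. Separately, dynamic regressor extension and mixing (DREM) \cite{aranovskiy} and its refinements give parameter convergence under interval excitation (IE) alone; see \cite{yi} and, for recent composite controllers for Euler--Lagrange systems, \cite{cervantes}.

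Shao \textit{et al.} \cite{shao} combined a logarithmic barrier, I\&I adaptation and DREM in a controller with constant gains. Their Theorem~1 asserts attraction to the I\&I manifold, tracking without unwinding, and exponential convergence under IE. (Throughout, we refer to the arXiv version of \cite{shao}.) Their proof is the only one we know. It divides the estimation error by a bounded scaling factor generated by an auxiliary differential equation, and then balances the four terms of a Lyapunov function with the help of two lemmas on the barrier.

The auxiliary equation can escape in finite time, and the theorem as stated is in fact false (Theorem~\ref{thm:counter}). Its hypotheses must therefore change. Theorem~\ref{thm:main} keeps all three conclusions and proves them under any one of three alternatives: a sufficiently large constant gain, one dynamic filter gain, or the integrability condition that the argument of \cite{shao} uses tacitly. The proof is short because a single number, the energy of the regressor mismatch, controls the whole loop. If it is finite, Gronwall's inequality handles the estimator, and the tracking loop is a stable system driven by a square-integrable signal. Each of the two gain choices bounds this energy in a few lines.

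The controller and its error equations are those of \cite{shao}. The subsystem viewpoint is standard in I\&I design \cite{astolfi,wang}, and our Gronwall factor is the scaling factor of \cite{karagiannis,yang} in integrated form. No result of these papers is used without proof.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:design} recalls the controller and proves the stability theorem, and Section~\ref{sec:implications} discusses its hypotheses. Section~\ref{sec:counter} gives the counterexample, on which the stability proof does not depend. Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$, and $I$ for an identity matrix. Also, $\mathbf 1=[1,1,1]^\top$ and $S(x)y=x\times y$. For a unit quaternion $q=[q_v^\top,q_4]^\top$, let $Q(q)=\frac12(S(q_v)+q_4I)$, so that $\|Q(q)\|\le\frac12$. All gains are positive.

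\subsection{Rigid-Body Attitude Dynamics}

The attitude $q$, angular velocity $\omega$ and control torque $u$ obey
\begin{equation}\label{plant}
\dot q_v=Q(q)\omega,\qquad \dot q_4=-\tfrac12q_v^\top\omega,\qquad J\dot\omega=-S(\omega)J\omega+u .
\end{equation}
The reference $(q_r,\omega_r)$ obeys the same kinematics. Let $q_e=q_r^{-1}\odot q=[q_{ev}^\top,q_{e4}]^\top$ be the error quaternion, and let $C=C(q_e)$ be the rotation matrix from the reference frame to the body frame. Put $\Omega=C\omega_r$, $\bar\Omega=C\dot\omega_r$ and $\omega_e=\omega-\Omega$. Then $\dot C=-S(\omega_e)C$ and
\begin{equation}\label{kin}
\dot q_{ev}=Q(q_e)\omega_e,\qquad \dot q_{e4}=-\tfrac12q_{ev}^\top\omega_e .
\end{equation}

\begin{assumption}\label{as:J}
The unknown inertia matrix $J$ is constant, symmetric and positive definite. Its least eigenvalue is denoted by $J_{\rm m}$.
\end{assumption}

\begin{assumption}\label{as:ref}
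The function $\omega_r$ is $\mathcal C^2$, and $\omega_r,\dot\omega_r,\ddot\omega_r$ are bounded. We put $\bar\omega_r=\sup_t\|\omega_r(t)\|$.
\end{assumption}

In \cite{shao}, $J$ is also assumed diagonal, which is not needed here.

\subsection{Affine Regression}

Let $\theta=[J_{11},J_{22},J_{33},J_{23},J_{13},J_{12}]^\top$. For $\vartheta\in\mathbb R^6$, let $\mathcal J(\vartheta)$ be the symmetric matrix whose entries are listed by $\vartheta$ in the same order. Then $\mathcal J(\vartheta)x=L[x]\vartheta$, where
\[
L[x]=\begin{bmatrix}x_1&0&0&0&x_3&x_2\\0&x_2&0&x_3&0&x_1\\0&0&x_3&x_2&x_1&0\end{bmatrix}.
\]
Comparison with the Frobenius norm gives $\|\mathcal J(\vartheta)\|\le\sqrt2\|\vartheta\|$, and hence $\|L[x]\|\le\sqrt2\|x\|$.

Let $\mathbb Q_a$ be the set of unit quaternions with $q_{e4}\neq0$. On this set define
\[
\Lambda=\beta\,\mathrm{sign}(q_{e4}),\qquad s=\omega_e+\Lambda q_{ev},\qquad \xi=q_{ev}/q_{e4},\qquad V=-\ln q_{e4}^2+\tfrac12\|s\|^2,
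\]
\begin{equation}\label{regressor}
\bar y=S(\omega)\Omega-\bar\Omega+ks+\xi+\Lambda Q(q_e)\omega_e,\qquad \Phi=-S(\omega)L[\omega]+L[\bar y].
\end{equation}
Here $\beta$ and $k$ are constant gains; $k$ is called $k_p$ in \cite{shao}. While $q_e$ stays in $\mathbb Q_a$, $\Lambda$ is constant. Since $\dot\omega_e=\dot\omega+S(\omega)\Omega-\bar\Omega$, we have
\begin{equation}\label{open}
\dot s=-ks-\xi+(\dot\omega+\bar y),\qquad J(\dot\omega+\bar y)=\Phi\theta+u .
\end{equation}
The first identity is purely kinematic, and the second is equivalent to the last equation of \eqref{plant}.

\subsection{Control Objective}

The loop should recover the \textit{target dynamics} $\dot s=-ks-\xi$ asymptotically and drive $q_{ev}$ and $\omega_e$ to zero. It should avoid unwinding by keeping $q_e$ in $\mathbb Q_a$. Under IE, the tracking and estimation errors should decay exponentially.

\subsection{Definitions and Lemmas}

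\begin{definition}
A continuous matrix signal $X$ is IE over $[t_s,T_s]$ if $\int_{t_s}^{T_s}XX^\top dt$ is positive definite.
\end{definition}

The next statement replaces Lemmas 1 and 2 of \cite{shao}; its upper bound is their Lemma 1.

\begin{lemma}\label{lem:barrier}
On $\mathbb Q_a$, $\ \|q_{ev}\|^2\le-\ln q_{e4}^2\le\|q_{ev}\|^2/|q_{e4}|$.
\end{lemma}

\textit{Proof}: With $|q_{e4}|=e^{-\tau}$, $\tau\ge0$, the claim reads $1-e^{-2\tau}\le2\tau\le2\sinh\tau$. \hfill$\blacksquare$

We also use Barbalat's lemma \cite[Lemma 8.2]{khalil}: a uniformly continuous, integrable function on $[0,\infty)$ tends to zero.

\section{Adaptive Controller and Its Analysis}\label{sec:design}

This section recalls the three parts of the controller of \cite{shao}, derives the facts needed about each, and proves the main theorem.

\subsection{The PDE and the Regressor Mismatch}

Introduce a filter with gain $k_f$,
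\begin{equation}\label{filter}
\dot{\hat\omega}=-\bar y-k_f\tilde\omega,\qquad \tilde\omega=\hat\omega-\omega,\qquad \hat\omega(0)=\omega(0).
\end{equation}
The regressor splits as $\Phi=L[y+k\omega]+\Phi_2(\omega)$, where
\[
y=-\bar\Omega-k\Omega+k\Lambda q_{ev}+\xi-\Lambda Q(q_e)\Omega,\qquad
\Phi_2(x)=-S(x)L[x]+L[S(x)\Omega+\Lambda Q(q_e)x],
\]
and $y$ does not depend on $\omega$. Define
\[
\mu=L^\top[y+\tfrac k2\omega]\,\omega+\sum_{i=1}^3\int_0^{\omega_i}\Phi_2^\top\big(\hat\omega+(\tau-\hat\omega_i)e_i\big)e_i\,d\tau .
\]
Differentiation gives $\partial\mu/\partial\omega=(\Phi+\Psi)^\top$. The $i$th row of the \textit{mismatch} $\Psi$ is that of $\Phi_2(\omega+d_i)-\Phi_2(\omega)$, where $d_i=\tilde\omega-\tilde\omega_ie_i$. Explicitly,
\begin{equation}\label{Psi}
e_i^\top\Psi=e_i^\top\big(L[\Lambda Q(q_e)d_i+S(d_i)\Omega]-S(d_i)L[\omega]-S(\omega+d_i)L[d_i]\big).
\end{equation}
Put $\ell=\beta+2\|\omega_r\|+4\|\omega\|+2\|\tilde\omega\|$. The row \eqref{Psi} has norm at most $\ell\|d_i\|/\sqrt2$, and $\sum_i\|d_i\|^2=2\|\tilde\omega\|^2$. Therefore
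\begin{equation}\label{lip}
\|\Psi\|\le\ell\|\tilde\omega\| .
\end{equation}
We call $E(t)=\int_0^t\|\Psi\|^2d\tau$ the \textit{mismatch energy}. Both $\ell$ and $E$ are computable from measured signals.

\subsection{Regressor Filtering and DREM}

With gains $a,b,k_{\tt I},k_{\tt N}$, the filters of \cite{shao}, which build on \cite{kreisselmeier,aranovskiy,yi}, are
\begin{gather*}
\dot\omega_f=-a\omega_f+\omega,\qquad \dot W_f=-aW_f-S(\omega)L[\omega],\qquad \dot u_f=-au_f+u,\qquad W_a=L[\dot\omega_f]-W_f,\\
\dot M=-bM+W_a^\top u_f,\qquad \dot N=-bN+W_a^\top W_a,\qquad Y=k_{\tt I}\,\mathrm{adj}(N)M,\qquad \Delta=k_{\tt I}\det N,\\
\dot\chi=\Delta(Y-\Delta\chi),\qquad \dot\Xi=-\Delta^2\Xi,\qquad Y_{\tt N}=Y+k_{\tt N}(\chi-\Xi\chi(0)),\qquad \Delta_{\tt N}=\Delta+k_{\tt N}(1-\Xi).
\end{gather*}
Here $\omega_f(0)=\omega(0)/a$, $\Xi(0)=1$, $\chi(0)$ is arbitrary, and $W_f,u_f,M,N$ start at zero. In particular,
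\begin{equation}\label{Wa}
\dot W_a=-aW_a+L[\dot\omega]+S(\omega)L[\omega],\qquad W_a(0)=0 .
\end{equation}

\begin{assumption}\label{as:IE}
The signal $W_a^\top$ is IE over some interval $[t_s,T_s]$.
\end{assumption}

\begin{lemma}\label{lem:drem}
Along \eqref{plant}, $Y_{\tt N}=\Delta_{\tt N}\theta$ and $\Delta_{\tt N}\ge0$. If $\omega$ is bounded, so are the states of these filters and $\Delta_{\tt N}$. Under Assumption~\ref{as:IE}, there is $\hbar>0$ such that $\Delta_{\tt N}(t)\ge\hbar$ for all $t\ge T_s$.
\end{lemma}

\textit{Proof}: By \eqref{plant} and \eqref{Wa}, the differences $u_f-W_a\theta$, $M-N\theta$ and $\chi-\theta-\Xi(\chi(0)-\theta)$ solve, in turn, homogeneous linear equations with zero initial value. They therefore vanish, which gives $Y=\Delta\theta$ and $Y_{\tt N}=\Delta_{\tt N}\theta$. Since $N\succeq0$ and $\Xi=\exp(-\int_0^t\Delta^2)$, both terms of $\Delta_{\tt N}$ are nonnegative. If $\omega$ is bounded, the stable filters keep $\omega_f,W_f,N$ bounded, and the three identities bound the other states. Under IE, $N(T_s)\succ0$, so $\Delta(T_s)>0$ and $\Xi(T_s)<1$. Take $\hbar=k_{\tt N}(1-\Xi(T_s))$. \hfill$\blacksquare$

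\subsection{Composite I\&I Adaptive Controller}

The estimate of $\theta$ is $\hat\theta+\zeta$, with $\zeta=\gamma\mu$. The control and adaptive laws, with gains $\gamma$ and $\lambda$, are
\begin{equation}\label{law}
u=-\Phi(\hat\theta+\zeta),\qquad
\dot{\hat\theta}=-\gamma\big[\dot{\bar\mu}-(\Phi+\Psi)^\top\bar y\big]-\gamma\lambda\big[\Delta_{\tt N}(\hat\theta+\zeta)-Y_{\tt N}\big],
\end{equation}
where $\dot{\bar\mu}=\dot\mu-(\partial\mu/\partial\omega)\dot\omega$ is the part of $\dot\mu$ that is free of $\dot\omega$. Put $\tilde\theta=\hat\theta+\zeta-\theta$ and $w=J^{-1}\Phi\tilde\theta$. By \eqref{open}, $\dot\omega+\bar y=-w$. Hence \eqref{open}, \eqref{filter}, \eqref{law} and Lemma~\ref{lem:drem} give
\begin{equation}\label{closed}
\dot s=-ks-\xi-w,\qquad \dot{\tilde\omega}=-k_f\tilde\omega+w,\qquad
\dot{\tilde\theta}=-\gamma(\Phi+\Psi)^\top w-\gamma\lambda\Delta_{\tt N}\tilde\theta .
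\end{equation}

For the choices of $k_f$ below, the closed loop is locally Lipschitz in its state when $q_e\in\mathbb Q_a$. Let $[0,T)$ be the maximal interval on which its solution exists with $q_e\in\mathbb Q_a$.

\begin{theorem}\label{thm:main}
Consider \eqref{plant} with the controller \eqref{law}, under Assumptions \ref{as:J} and \ref{as:ref}, and let $q_e(0)\in\mathbb Q_a$. Suppose that any one of the following holds:
\begin{enumerate}
\item[(a)] $k_f=k$ and
\begin{equation}\label{gain}
kJ_{\rm m}\ge12\|\tilde\theta(0)\|(\rho+\beta+\bar\omega_r),\qquad\text{where}\quad
\rho=\Big(2V(0)+\frac{3\|\tilde\theta(0)\|^2}{k\gamma J_{\rm m}}\Big)^{1/2};
\end{equation}
\item[(b)] $k_f=k+\ell^2e^{E^2}$, with no further condition on the gains or the initial data;
\item[(c)] $k_f=k$ and $E$ is bounded on $[0,T)$.
\end{enumerate}
Then $T=\infty$, all closed-loop signals are bounded, and:
\begin{enumerate}
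\item[1)] The solution approaches the manifold $\{\Phi\tilde\theta=0\}$ in the sense of \cite{shao}, namely $\Phi\tilde\theta\to0$. Thus the target dynamics are recovered asymptotically.
\item[2)] $q_{ev}\to0$, $\omega_e\to0$ and $\inf_t|q_{e4}(t)|>0$. In particular, no unwinding occurs.
\item[3)] If Assumption~\ref{as:IE} holds, there are $K,\varsigma>0$, which may depend on the solution, such that $Z=[q_{ev}^\top,\omega_e^\top,\tilde\theta^\top]^\top$ satisfies
\[
\|Z(t)\|^2\le Ke^{-\varsigma(t-t_0)}\|Z(t_0)\|^2\qquad\text{for all }t\ge t_0\ge T_s .
\]
\end{enumerate}
\end{theorem}

\textit{Proof}: \textit{Three inequalities.} Let $c=\gamma/J_{\rm m}$ and $\sigma=\min\{\beta,k\}$. By \eqref{kin} and Lemma~\ref{lem:barrier},
\[
\tfrac{d}{dt}(-\ln q_{e4}^2)=\xi^\top\omega_e=\xi^\top s-\beta\|q_{ev}\|^2/|q_{e4}|\le\xi^\top s+\beta\ln q_{e4}^2 .
\]
Also $\tilde\theta^\top\Phi^\top w=w^\top Jw\ge J_{\rm m}\|w\|^2$. One application of Young's inequality to each equation in \eqref{closed} now yields
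\begin{align}
\tfrac{d}{dt}\|\tilde\theta\|^2&\le-\gamma J_{\rm m}\|w\|^2+(c\dot E-2\gamma\lambda\Delta_{\tt N})\|\tilde\theta\|^2,\label{dtheta}\\
\dot V&\le-\sigma V+\|w\|^2/(2k),\label{dV}\\
\tfrac{d}{dt}\|\tilde\omega\|^2&\le-(2k_f-k)\|\tilde\omega\|^2+\|w\|^2/k.\label{domega}
\end{align}
Put $P(t)=\int_0^t\|w\|^2d\tau$. By \eqref{dtheta}, $F=\|\tilde\theta\|^2+\gamma J_{\rm m}P$ satisfies $\dot F\le c\dot EF$. Integrating this inequality, \eqref{dV} and \eqref{domega} gives
\begin{equation}\label{integrated}
\|\tilde\theta\|^2+\gamma J_{\rm m}P\le\|\tilde\theta(0)\|^2e^{cE},\qquad
V\le V(0)+\frac P{2k},\qquad
\|\tilde\omega\|^2+\int_0^t(2k_f-k)\|\tilde\omega\|^2d\tau\le\frac Pk .
\end{equation}

\textit{The energy $E$ is bounded.} In case (a), suppose that $cE$ reaches $1$ at some time. Up to that time, \eqref{integrated} gives $P\le3\|\tilde\theta(0)\|^2/(\gamma J_{\rm m})$ and $\|s\|,\|\tilde\omega\|\le\rho$. Hence $\|\omega\|\le\rho+\beta+\bar\omega_r$ and $\ell\le\ell_0:=6(\rho+\beta+\bar\omega_r)$. At that time, \eqref{lip}, \eqref{integrated} and \eqref{gain} give the contradiction
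\[
cE\le\frac{c\,\ell_0^2P}{k^2}\le\frac{3\ell_0^2\|\tilde\theta(0)\|^2}{k^2J_{\rm m}^2}\le\frac34 .
\]
In case (b), \eqref{lip} gives $(2k_f-k)\|\tilde\omega\|^2\ge e^{E^2}\dot E$. So \eqref{integrated} implies
\[
\int_0^{E}e^{x^2}dx\le\frac{\|\tilde\theta(0)\|^2}{k\gamma J_{\rm m}}\,e^{cE},
\]
which fails for all large $E$. In case (c) there is nothing to prove.

\textit{Convergence.} By \eqref{integrated}, $\tilde\theta$, $P$, $V$ and $\tilde\omega$ are bounded. Thus $\omega$ is bounded, and $|q_{e4}|\ge e^{-V/2}$ stays away from zero. It follows that $\hat\omega,\Phi,\Psi,\mu,\hat\theta,u$ and $w$ are bounded, and Lemma~\ref{lem:drem} bounds the remaining states. Hence $T=\infty$ and $w\in\mathcal L_2$. By \eqref{dV},
\[
V(t)\le e^{-\sigma t/2}V(t/2)+\frac1{2k}\int_{t/2}^\infty\|w\|^2d\tau\longrightarrow0,
\]
which proves 2).

The matrix $\Phi$ is a smooth function of $(q_e,\omega,\omega_r,\dot\omega_r)$. These arguments stay in a compact subset of its domain and have bounded derivatives, as $\dot\omega=-\bar y-w$. Since $\dot{\tilde\theta}$ is bounded by \eqref{closed}, so is $\dot w$. Barbalat's lemma applied to $\|w\|^2$ proves 1).

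Finally, under Assumption~\ref{as:IE}, Lemma~\ref{lem:drem} and \eqref{dtheta} give
\[
\|\tilde\theta(t)\|^2\le e^{cE(\infty)}e^{-2\gamma\lambda\hbar(t-t_0)}\|\tilde\theta(t_0)\|^2,\qquad t\ge t_0\ge T_s .
\]
As $\Phi$ is bounded, $\|w\|^2$ obeys the same bound up to a constant factor. For any $0<\varsigma<\min\{\sigma,2\gamma\lambda\hbar\}$, integration of \eqref{dV} then bounds $V(t)$ by a constant times $e^{-\varsigma(t-t_0)}(V(t_0)+\|\tilde\theta(t_0)\|^2)$. By Lemma~\ref{lem:barrier} and $\inf_t|q_{e4}|>0$, $V$ lies between two positive multiples of $\|q_{ev}\|^2+\|\omega_e\|^2$. This proves 3). \hfill$\blacksquare$

\section{Implications}\label{sec:implications}

Each case of Theorem~\ref{thm:main} retains a different feature of the statement in \cite{shao}.

1) Case (a) retains the controller. The tuning rule of \cite{shao} is $k=k_f=\kappa(f_{\rm m}+1)$ with $\kappa,f_{\rm m}>0$. Fix the plant, the reference, the other gains, the initial body state and the initial estimate $\hat\theta(0)+\zeta(0)$. Then $\rho$ does not increase with $k$, so \eqref{gain} holds for all large $\kappa$. The original theorem is therefore true if $\kappa$ is chosen large enough after these data. Alternatively, for any gains, any $q_e(0)\in\mathbb Q_a$ and any $\omega(0)$, \eqref{gain} holds if the initial estimate is accurate enough. The condition can be checked from a lower bound on $J_{\rm m}$ and an upper bound on $\|\tilde\theta(0)\|$. It is only sufficient, and its constant is not optimized.

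2) Case (b) retains the full range of gains and initial data, and requires no information about $J$. The laws \eqref{law} keep their form and $k$ stays constant. The price is one more scalar state, $E$, and a dynamic gain in the filter \eqref{filter}. This gain is bounded on each solution but may be large, and we make no claim about it under measurement noise. The idea of letting a gain outgrow $e^{cE}$ for every unknown $c$ is that of the modified scaling in \cite{wen}.

3) Case (c) contains every solution covered by the proof in \cite{shao}. That proof uses $f(r)=f_{\rm m}\tanh r+1$ and the auxiliary equation
\[
\dot r=\gamma\,\frac{f(r)\sqrt{\ln f(r)}}{f'(r)}\,\|\Psi\|^2,\qquad r(0)>0,
\]
which integrates to
\[
\sqrt{\ln f(r(t))}=\sqrt{\ln f(r(0))}+\tfrac\gamma2E(t).
\]
Since $f<f_{\rm m}+1$, the variable $r$ can exist only while $E<(2/\gamma)\sqrt{\ln(f_{\rm m}+1)}$. To take the existence of $r$ for granted is thus to assume a bound on $E$. Case (c) needs only that $E$ be bounded, with no particular threshold.

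\section{A Counterexample for Constant Gains}\label{sec:counter}

Theorem 1 of \cite{shao} asserts the three conclusions for $k_f=k$, with neither \eqref{gain} nor a bound on $E$. We show that no choice of constant gains achieves this for all initial estimates.

\begin{theorem}\label{thm:counter}
Let $J=I$ and fix any constant gains $k,k_f,\beta,\gamma,\lambda,a,b,k_{\tt I},k_{\tt N}$. There are a reference satisfying Assumption~\ref{as:ref} and an initial estimate with the following property. The closed-loop solution with $q_e(0)=[0,0,0,1]^\top$ and $\omega_e(0)=0$ exists for all $t\ge0$ and satisfies Assumption~\ref{as:IE}, but none of $\Phi\tilde\theta$, $(q_{ev},\omega_e)$ and $\tilde\theta$ tends to zero.
\end{theorem}

\textit{Proof}: We prescribe the motion of the body, solve the error equations, and recover the reference at the end. Let $\varepsilon>0$ be small. The constants in $O(\cdot)$ depend only on the gains, and not on $t$ or $\varepsilon$.

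\textit{Step 1: The motion and its excitation.} Set
\[
\omega(t)=\varepsilon\sin t\;[\,1,\ 1+\varepsilon e^{-t},\ 1+\varepsilon e^{-2t}\,]^\top .
\]
This determines $W_a,N,\Delta,\Xi$ and $\Delta_{\tt N}$. Suppose that $W_a\vartheta\equiv0$ on $[1,10]$. At $t=\pi,2\pi,3\pi$ we have $\omega=0$, so \eqref{Wa} gives $\mathcal J(\vartheta)\dot\omega=0$. The three values of $\dot\omega$ are linearly independent, by a Vandermonde determinant in $e^{-\pi},e^{-2\pi},e^{-3\pi}$. Hence $\vartheta=0$, and Assumption~\ref{as:IE} holds.

The excitation is weak. Indeed, $W_a=O(\varepsilon)$ and $N=O(\varepsilon^2)$. Take a unit vector $\vartheta$ with $L[\mathbf 1]\vartheta=0$, and let $\nu=\frac12\min\{1,a,b\}$. Then $L[\omega]\vartheta$ and $L[\dot\omega]\vartheta$ are $O(\varepsilon e^{-t})$. So $W_a\vartheta=O(\varepsilon e^{-\nu t})$ and $\vartheta^\top N\vartheta=O(\varepsilon^2e^{-\nu t})$. This bounds the least eigenvalue of $N$, whence $\Delta=O(\varepsilon^{12}e^{-\nu t})$. Since $1-\Xi\le\int_0^t\Delta^2$, we get
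\[
h:=\gamma\lambda\Delta_{\tt N}=O(\varepsilon^{12}).
\]
As in Lemma~\ref{lem:drem}, $h\ge0$, and $h$ has a positive lower bound on $[10,\infty)$.

\textit{Step 2: The error equations.} Write $\tilde J=\mathcal J(\tilde\theta)$, take $\Lambda=\beta$, and for now define
\begin{equation}\label{inverse}
\bar y=(I+\tilde J)^{-1}\big(S(\omega)\tilde J\omega-\dot\omega\big),\qquad w=-\dot\omega-\bar y,\qquad \omega_e=s-\beta q_{ev},\qquad \Omega=\omega-\omega_e .
\end{equation}
Let $\Phi=-S(\omega)L[\omega]+L[\bar y]$, and define $\Psi$ by \eqref{Psi}. Then $\Phi\tilde\theta=\tilde J\bar y-S(\omega)\tilde J\omega=w$. With these substitutions, \eqref{kin} and \eqref{closed} form a differential equation for $(q_e,s,\tilde\omega,\tilde\theta)$, defined where $q_{e4}>0$ and $I+\tilde J$ is invertible. Start it from
\[
q_e=[0,0,0,1]^\top,\qquad s=\tilde\omega=0,\qquad \tilde\theta=-p/\varepsilon,\qquad\text{where } p=[0,0,0,1,1,1]^\top .
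\]

Two scalar functions describe its solution. The first is
\[
g(t)=\frac{k_f\cos t+\sin t-k_fe^{-k_ft}}{1+k_f^2},
\]
which solves $\dot g=-k_fg+\cos t$ with $g(0)=0$. We have $g\cos t=g_0+\dot G$, where $g_0=k_f/(2+2k_f^2)>0$, $G$ is bounded and $G(0)=0$. The second is the solution of
\begin{equation}\label{m}
\dot m=-hm+\gamma\beta g_0\varepsilon^2,\qquad m(0)=1/\varepsilon .
\end{equation}
For small $\varepsilon$, $\dot m>0$ whenever $m=1/\varepsilon$, so $m\ge1/\varepsilon$ at all times. The lower bound on $h$ makes $m$ bounded.

\textit{Step 3: The estimation error stays large.} Consider the largest interval starting at $0$ on which the solution exists and
\begin{equation}\label{cone}
\|\tilde\theta+mp\|\le m/4 .
\end{equation}
The matrix $\mathcal J(p)=\mathbf 1\mathbf 1^\top-I$ has eigenvalues $2,-1,-1$. For small $\varepsilon$, \eqref{cone} gives $\|I+\tilde J+m\mathcal J(p)\|\le m/2$. Hence $\|(I+\tilde J)^{-1}\|\le2/m\le2\varepsilon$ and $\|\tilde J\|\le3m$. From \eqref{inverse} and the equation for $\tilde\omega$,
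\begin{equation}\label{orders}
\bar y=O(\varepsilon^2),\qquad \Phi=O(\varepsilon^2),\qquad w=-\varepsilon\cos t\,\mathbf 1+O(\varepsilon^2),\qquad \tilde\omega=-\varepsilon g\mathbf 1+O(\varepsilon^2).
\end{equation}
Inequality \eqref{dV} uses only \eqref{kin} and the equation for $s$, and it gives $V=O(\varepsilon^2)$. Thus $q_{ev},s,\Omega=O(\varepsilon)$ and $Q(q_e)=\frac12I+O(\varepsilon)$. By \eqref{Psi},
\[
e_i^\top\Psi=-\tfrac12\beta\varepsilon g\,e_i^\top L[\mathbf 1-e_i]+O(\varepsilon^2).
\]
Since $\sum_iL^\top[\mathbf 1-e_i]e_i=2p$, we obtain $\Psi^\top w=\beta\varepsilon^2g\cos t\;p+O(\varepsilon^3)$, and so
\[
\dot{\tilde\theta}=-h\tilde\theta-\gamma\beta\varepsilon^2(g_0+\dot G)p+O(\varepsilon^3).
\]
Consequently $z=\tilde\theta+(m+\gamma\beta\varepsilon^2G)p$ satisfies $\dot z=-hz+O(\varepsilon^3)$ and $z(0)=0$. Let $H(t)=\int_0^t\exp(-\int_\tau^th)\,d\tau$. Variation of constants gives $\|z\|\le O(\varepsilon^3)H$, and \eqref{m} gives $m\ge\gamma\beta g_0\varepsilon^2H$. Therefore
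\[
\|\tilde\theta+mp\|\le O(\varepsilon)\,m\le m/8
\]
for small $\varepsilon$. So equality in \eqref{cone} is never approached, and the solution stays in a compact subset of the domain of the equation. The interval is thus $[0,\infty)$.

\textit{Step 4: The reference.} Put $\omega_r=C^\top(q_e)\Omega$. Since $\dot{\tilde\theta}$ is continuous and bounded, so is $\dot w$, by \eqref{inverse}. Then $q_e$ and $s$ have two bounded continuous derivatives, and Assumption~\ref{as:ref} holds. Generate $q$ and $q_r$ from $\omega$ and $\omega_r$, with $q(0)=q_r(0)$. Both $q_r^{-1}\odot q$ and $q_e$ solve \eqref{kin} with $\omega_e=\omega-C\omega_r$, so they coincide.

Comparing the first equations of \eqref{open} and \eqref{closed} shows that the signal $\bar y$ of \eqref{regressor} equals $-\dot\omega-w$, in agreement with \eqref{inverse}. As $w=\Phi\tilde\theta$, the second equation of \eqref{open} holds with $u=-\Phi(\theta+\tilde\theta)$. By \eqref{closed} and Lemma~\ref{lem:drem}, $\hat\omega=\omega+\tilde\omega$ and $\hat\theta=\theta+\tilde\theta-\gamma\mu$ satisfy \eqref{filter} and \eqref{law}. We have therefore constructed the closed-loop solution for this reference.

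Along it, $\|\tilde\theta\|\ge m\ge1/\varepsilon$ by \eqref{cone}, and $\Phi\tilde\theta=w\not\to0$ by \eqref{orders}. If $(q_{ev},\omega_e)\to0$, then $s,\xi\to0$, and the integral of $w=-\dot s-ks-\xi$ over $[2n\pi,2n\pi+\pi/2]$ tends to zero as $n\to\infty$. But by \eqref{orders} that integral is $-\varepsilon\mathbf 1+O(\varepsilon^2)$. \hfill$\blacksquare$

The example uses a large, indefinite initial inertia estimate, which the statement in \cite{shao} permits. It refutes the three convergence claims, but does not exhibit unwinding.

\section{Conclusion}\label{sec:conclusion}

All three conclusions of the stability theorem of \cite{shao} follow from three scalar inequalities once the regressor mismatch has finite energy. The energy is finite for the original controller under the gain condition \eqref{gain}. It is finite for all gains and all initial estimates if one filter gain is made dynamic. Some such change is unavoidable, because every choice of constant gains admits an interval-exciting solution that does not converge.

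\end{document}
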